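\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\oX}{\overline{\mathcal{X}}}
\newcommand{\uX}{\underline{\mathcal{X}}}

\title{A short proof that two-dimensional partial cubes\\ have ample completions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short elementary proof of the theorem of Chepoi, Knauer, and
Philibert that every finite partial cube of VC-dimension at most 2 is an
isometric subgraph of an ample partial cube of VC-dimension at most 2. We show
that each hyperplane of such a graph extends to an isometric tree inside the
contraction of the corresponding coordinate. Adding the prism over this tree,
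once for each coordinate, produces an ample partial cube that shatters exactly
the same sets as the initial graph. The only result used without proof is the
classical sandwich lemma.
\end{abstract}

\maketitle

\section{Introduction}

A family of subsets of a finite set shatters at least as many sets as it has
members. The families attaining equality are called \emph{ample},
\emph{lopsided}, or \emph{extremal} \cite{BCDK,BR,La}. Viewed as induced
subgraphs of a hypercube, they preserve distances, that is, they are
\emph{partial cubes}. Most partial cubes are not ample: the 6-cycle, for
instance, has six vertices and shatters seven sets.

Floyd and Warmuth \cite{FW} asked whether families of VC-dimension $d$ have
sample compression schemes of size $O(d)$. Moran and Warmuth \cite{MW}
constructed labeled schemes of size $d$ for ample families. Such schemes pass to
subfamilies, so one would like to know which families can be enlarged to ample
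ones without a large increase of the VC-dimension \cite{MW,RRB}. In general an
exponential increase is unavoidable \cite{CCHMY}. On the positive side, Chepoi,
Knauer, and Philibert \cite[Theorem 35]{CKP20} proved that every partial cube of
VC-dimension at most 2, or \emph{two-dimensional partial cube}, has an ample
completion of VC-dimension at most 2.

Their proof, the only earlier one that we know of, rests on a structure theory.
They determine the gated hulls of 6-cycles and prove that the convex hulls of
longer isometric cycles are gated region graphs of pseudoline arrangements. They
then complete the graph to the tope graph of a complex of oriented matroids, and
finally tile its long convex cycles with squares. Excluded-minor theorems of
Knauer and Marc \cite{KM} are needed at several stages.

In this paper, we prove the completion theorem directly
(Theorem~\ref{completion}). We use none of this structure theory, and we do not
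reprove it. Fix a coordinate of a two-dimensional partial cube. The edges in
this direction form a \emph{hyperplane}, which has VC-dimension at most 1 but
may be disconnected. The main new observation is that the median of any three
vertices of the hyperplane belongs to the graph obtained by contracting the
coordinate (Lemma~\ref{median}). The hyperplane can therefore be extended to an
isometric tree \emph{within this contraction} (Lemma~\ref{tree}). Adding the
prism over the tree preserves isometry and shatters no new set
(Proposition~\ref{prism}). After one pass through the coordinates the graph is
ample.

Two ingredients come from earlier work. The first is the relation between
shattering and hyperplanes in \cite[Section 3]{CKP20}. The second is the fact
that a family of VC-dimension 1 lies in an isometric tree of the ambient
hypercube, which is derived in \cite[Proposition 9]{CKP20} from Buneman's
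theorem \cite{Bu}. We prove what we need of both. Contracting a coordinate and
expanding it again along a suitable subgraph is also the method by which uniform
oriented matroids are completed in \cite{CKP22}.

\section{Preliminaries}

\subsection{Partial cubes}
Throughout, $U$ is a finite set. The \emph{hypercube} $Q(U)$ has the subsets of
$U$ as vertices, and for $x\subseteq U$ and $j\in U$ it has an edge with
\emph{label} $j$ joining $x$ and $x\Delta\{j\}$. We write $x+j$ for
$x\cup\{j\}$ and $x-j$ for $x\setminus\{j\}$, and we identify a family
$G\subseteq 2^U$ with the subgraph that it induces.

A \emph{geodesic} is a shortest path of $Q(U)$, or equivalently a path whose
labels are pairwise distinct. A vertex $z$ lies on some geodesic from $x$ to $y$
exactly when $x\cap y\subseteq z\subseteq x\cup y$. We then say that $z$ is
\emph{between} $x$ and $y$. In this case any geodesic from $x$ to $z$ followed
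by any geodesic from $z$ to $y$ is a geodesic. A family is \emph{isometric} if
it contains a geodesic joining any two of its members. A \emph{partial cube} is
a nonempty isometric family; an abstract partial cube is regarded as such a
family by fixing any isometric embedding.

The \emph{median} of three vertices $a,b,c$ is
$(a\cap b)\cup(a\cap c)\cup(b\cap c)$. It is $\varnothing$ exactly when $a,b,c$
are pairwise disjoint, and it is $a\cap b$ when $c=\varnothing$.

\subsection{Ample families}
The \emph{trace} of a vertex $x$ on a set $X\subseteq U$ is $x\cap X$. A family
$G$ \emph{shatters} $X$ if every subset of $X$ is the trace of a member of $G$.
It \emph{strongly shatters} $X$ if it contains an \emph{$X$-cube}
$\{y\cup Y: Y\subseteq X\}$, where $y\subseteq U\setminus X$. Let $\oX(G)$ and
$\uX(G)$ be the collections of shattered and of strongly shattered sets. The
\emph{VC-dimension} of $G$ is the largest size of a set in $\oX(G)$, and $G$ is
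\emph{ample} if $|G|=|\oX(G)|$. The \emph{sandwich lemma} \cite{ARS,BR,Pa}
states that every family $G\subseteq 2^U$ satisfies
\[
|\uX(G)|\le |G|\le |\oX(G)|.
\]
In particular, a family that strongly shatters all its shattered sets is ample.

For $s\subseteq U$, \emph{twisting by $s$} is the automorphism
$x\mapsto x\Delta s$ of $Q(U)$. It preserves labels, geodesics, medians, and
shattered and strongly shattered sets.

\section{Hyperplanes and isometric trees}\label{hyperplanes}

In this section we show that a hyperplane of VC-dimension at most 1 extends to
an isometric tree of the contraction. We fix a partial cube $G\subseteq 2^U$ and
an element $i\in U$.

\subsection{Hyperplanes}
Define four families of subsets of $U-i$ by
\[
G^-:=\{x\in G: i\notin x\},\qquad G^+:=\{x-i: x\in G,\ i\in x\},
\]
\[
H:=G^-\cap G^+,\qquad K:=G^-\cup G^+.
\]
We call $H$ the \emph{hyperplane} and $K$ the \emph{contraction} of $G$ with
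respect to $i$. The edges of $G$ with label $i$ are the pairs $\{z,z+i\}$ with
$z\in H$. Twisting $G$ by a subset of $U-i$ twists all four families by the same
set. The following facts are standard; compare \cite{Ch} and
\cite[Section 3]{CKP20}.

\begin{lemma}\label{basic}
The following hold:
\begin{itemize}
\item[(i)] for any $x\in G^-$ and $y\in G^+$, some $z\in H$ is between $x$ and
$y$;
\item[(ii)] $G^-$, $G^+$, and $K$ are isometric;
\item[(iii)] for $X\subseteq U-i$, the family $G$ shatters $X$ if and only if
$K$ shatters $X$, and $G$ shatters $X+i$ if and only if $H$ shatters $X$.
\end{itemize}
\end{lemma}

\begin{proof}
A geodesic of $G$ from $x$ to $y+i$ has an edge $\{z,z+i\}$, which gives (i).
Deleting $i$ from all vertices of a geodesic of $G$ gives a geodesic of $K$. If
the two ends agree on $i$, then so do all the vertices, and the new geodesic
stays in $G^-$ or in $G^+$. This proves (ii).

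The first assertion of (iii) is immediate. For the second, $G$ shatters $X+i$ if
and only if both $G^-$ and $G^+$ shatter $X$. This certainly holds if $H$
shatters $X$. Conversely, if $x\in G^-$ and $y\in G^+$ have the same trace on
$X$, then the vertex $z\in H$ given by (i) has this trace too.
\end{proof}

\subsection{Medians}
The next lemma is the key step of the proof.

\begin{lemma}\label{median}
If $H$ shatters no set of size 2, then the median of any $a,b,c\in H$ belongs to
$K$.
\end{lemma}

\begin{proof}
After twisting by the median, $a,b,c$ are pairwise disjoint and we must show
that $\varnothing\in K$. Suppose that $\varnothing\notin K$. Replace each of
$a,b,c$ by an inclusion-minimal member of $H$ contained in it. The three sets
are still pairwise disjoint, and they are nonempty.

No $z\in H$ meets two of them: if, say, $j\in z\cap a$ and $k\in z\cap b$, then
$c,a,b,z$ shatter $\{j,k\}$. By minimality, the only members of $H$ contained in
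$a\cup b\cup c$ are therefore $a$, $b$, and $c$. Hence Lemma~\ref{basic}(i)
gives the following property:
\begin{itemize}
\item[$(*)$] if $x\in G^-$ and $y\in G^+$ are subsets of $a\cup b\cup c$, then
$x\cap y$ is contained in one of $a,b,c$, and $x\cup y$ contains one of $a,b,c$.
\end{itemize}
By Lemma~\ref{basic}(ii), there are geodesics $P^-$ in $G^-$ and $P^+$ in $G^+$
joining $a$ and $b$. All their vertices are subsets of $a\cup b$.

We first assert that $K$ contains a proper subset of one of $a,b,c$. Otherwise
the neighbor of $a$ on $P^-$ is $a+k$ with $k\in b$, and the neighbor of $b$ on
$P^+$ is $b+j$ with $j\in a$. These two vertices have intersection $\{j,k\}$,
which contradicts $(*)$. Since the situation is symmetric in $a,b,c$ and in
$G^-,G^+$, we can suppose, renaming and choosing $P^-,P^+$ anew if necessary,
that $G^-$ contains a set $c'\subsetneq c$.

By $(*)$ applied with $x=c'$, every vertex of $P^+$ contains $a$ or $b$. Walking
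along $P^+$ from $a$ to $b$, let $y$ be the last vertex containing $a$. The next
vertex is a subset of $y$ and contains $b$. Thus $y=a\cup b$, and so
$a\cup b\in G^+$.

By $(*)$ applied with $y=a\cup b$, every vertex of $P^-$ is contained in $a$ or
in $b$. Walking along $P^-$ from $a$ to $b$, let $x$ be the last vertex
contained in $a$. The next vertex is a superset of $x$ and is contained in $b$.
Thus $x\subseteq a\cap b=\varnothing$, and so $\varnothing\in G^-$, a
contradiction.
\end{proof}

\subsection{Isometric trees}
We now build the tree. Its branching vertices will be medians of vertices of
$H$, which is why it fits inside $K$. The final paragraph of the proof is the
familiar argument for trees with distinct labels; see
\cite[Proposition 2.1]{MR}.

\begin{lemma}\label{tree}
If $H$ is nonempty and shatters no set of size 2, then there is an isometric
tree $T$ with $H\subseteq T\subseteq K$ and $\oX(T)=\oX(H)$.
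\end{lemma}

\begin{proof}
After twisting, $\varnothing\in H$. For each $a\in H$, the sets $a\cap b$ with
$b\in H$ form a chain under inclusion. Indeed, if $b,c\in H$,
$j\in(a\cap b)\setminus c$, and $k\in(a\cap c)\setminus b$, then
$\varnothing,b,c,a$ shatter $\{j,k\}$.

Let $M$ consist of the intersections of nonempty subfamilies of $H$. A member of
$M$ contained in $a\in H$ is an intersection of sets from the chain of $a$, so
it belongs to this chain. This has two consequences. First, every member of $M$
has the form $a\cap b$ with $a,b\in H$. It is thus the median of
$a,b,\varnothing$, and $M\subseteq K$ by Lemma~\ref{median}. Second, for each
nonempty $x\in M$, there is a largest member $p(x)$ of $M$ properly contained in
$x$.

The sets $x\setminus p(x)$ are pairwise disjoint. Indeed, if $j$ belongs to both
$x\setminus p(x)$ and $y\setminus p(y)$, then $x\cap y\in M$ is contained in
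neither $p(x)$ nor $p(y)$, whence $x=x\cap y=y$.

Using Lemma~\ref{basic}(ii), join each nonempty $x\in M$ to $p(x)$ by a geodesic
in $K$. Let $T$ be the union of these paths and the vertex $\varnothing$. Then
$H\subseteq T\subseteq K$, the graph $T$ is connected, and its edges have
pairwise distinct labels. So $T$ has no cycle and all its paths are geodesics,
that is, $T$ is an isometric tree.

For distinct $j,k$, removing the edges with labels $j$ and $k$ splits $T$ into
at most three components, and the trace on $\{j,k\}$ is constant on each of
them. Hence $T$ shatters no set of size 2. Finally, $T$ and $H$ both contain
$\varnothing$ and their members have the same union, so they shatter the same
singletons.
\end{proof}

\section{Completion to ample partial cubes}

The aim of this section is the completion theorem of \cite{CKP20}, which we
prove in the following form.

\begin{theorem}\label{completion}
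Let $U$ be finite and let $G\subseteq 2^U$ be a partial cube of VC-dimension at
most 2. Then $G$ is an isometric subgraph of an ample partial cube
$G^{\top}\subseteq 2^U$ with $\oX(G^{\top})=\oX(G)$. In particular, $G^{\top}$
has the same VC-dimension as $G$.
\end{theorem}

The coordinates are treated one at a time, by the following operation.

\begin{proposition}\label{prism}
Let $G\subseteq 2^U$ be a partial cube, and let $i\in U$ belong to no set of
size 3 shattered by $G$. Then there is a partial cube $G'$ with
$G\subseteq G'\subseteq 2^U$ and $\oX(G')=\oX(G)$ that strongly shatters every
set of $\oX(G)$ containing $i$.
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{hyperplanes} and Lemma~\ref{basic}(iii). If
$H$ is empty, then no shattered set contains $i$ and we take $G':=G$. Otherwise,
since $H$ shatters no set of size 2, Lemma~\ref{tree} provides a tree $T$. Set
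\[
R:=\{t,\ t+i: t\in T\}\qquad\text{and}\qquad G':=G\cup R.
\]

We first show that $G'$ is isometric. Both $G$ and the prism $R$ are isometric.
So it suffices, given $u\in G$ and $v\in R\setminus G$, to find a vertex of
$G\cap R$ between $u$ and $v$. Since $T\subseteq K$ and $v\notin G$, the
neighbor $v':=v\Delta\{i\}$ of $v$ belongs to $G\cap R$. If $u$ and $v$ differ
on $i$, then $v'$ is between them. Otherwise $u$ and $v'$ differ on $i$, and
Lemma~\ref{basic}(i) gives $z\in H$ between $u-i$ and $v'-i=v-i$. Both $z$ and
$z+i$ belong to $G\cap R$, and the one that agrees with $u$ and $v$ on $i$ is
between them.

With respect to $i$, the partial cube $G'$ has contraction $K\cup T=K$ and
hyperplane $(G^-\cup T)\cap(G^+\cup T)=T$. Since $\oX(T)=\oX(H)$,
Lemma~\ref{basic}(iii) applied to $G$ and to $G'$ gives $\oX(G')=\oX(G)$.

Finally, suppose that $G$ shatters $X+i$, where $i\notin X$. Then $T$ shatters
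$X$ and $|X|\le 1$. Being connected, $T$ contains an $X$-cube, which is a vertex
or an edge. Therefore $R$ contains an $(X+i)$-cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{completion}]
Apply Proposition~\ref{prism} for each $i\in U$ in turn, and let $G^{\top}$ be
the resulting partial cube. The shattered sets never change, so the hypothesis
of the proposition holds at every step and $\oX(G^{\top})=\oX(G)$. No vertex is
ever removed, so a set that becomes strongly shattered remains so. Hence
$G^{\top}$ strongly shatters every set that it shatters, and it is ample by the
sandwich lemma. Since $G$ is isometric in $Q(U)$, it is also isometric in
$G^{\top}$.
\end{proof}

\begin{example}
On the two kinds of cells studied in \cite{CKP20}, Proposition~\ref{prism}
recovers the two completion operations of that paper. If $G$ is a cycle of
length $2k\ge 6$, then $K$ is a cycle of length $2k-2$, the hyperplane $H$
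consists of two opposite vertices of $K$, and $T$ is one of the two paths
joining them. Thus a strip of squares is added along one half of the cycle. If
$G$ consists of the subsets of size 1 or 2 of $\{1,\ldots,n\}$ with $n\ge 4$
(the full subdivision of $K_n$) and $i=n$, then $H=\{\{1\},\ldots,\{n-1\}\}$.
The median of any three distinct vertices of $H$ is $\varnothing\in G^+$, the
tree $T$ is the star centered there, and the single vertex $\varnothing$ is
added.
\end{example}

\section{Final remarks}

The completion $G^{\top}$ is as small as possible. It has $|\oX(G)|$ vertices,
and every ample family $A\supseteq G$ satisfies $|A|=|\oX(A)|\ge|\oX(G)|$.

Neither isometry nor the bound on the dimension can be dropped from
Theorem~\ref{completion}. A non-isometric family of VC-dimension 2 with no ample
completion of VC-dimension 2 is given in \cite[Section 9]{CKP20}, and a partial
cube of VC-dimension 3 with no ample completion of VC-dimension 3 is given in
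\cite{CKP22}. Proposition~\ref{prism} does apply to partial cubes of any
VC-dimension, but only at coordinates that lie in no shattered triple. It would
be interesting to find an analogue of Lemma~\ref{tree} for hyperplanes of higher
VC-dimension in tope graphs of complexes of oriented matroids, for which ample
completions of the same VC-dimension were conjectured to exist in \cite{CKP22}.

\end{document}
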